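# A COMPLETE PARAMETERIZATION OF INTERVAL-CERTIFIABLE EQUILIBRIUM LAYERS VIA PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interval bound propagation (IBP) certifies a deep equilibrium layer (DEQ) by solving a second equilibrium equation for upper and lower bounds. For DEQs, the known guarantees that this equation has a unique solution require diagonal dominance up to scaling. However, IBP depends on the equation used to compute a layer, and this equation can be changed. We determine exactly which ReLU layers can be rewritten so that IBP has a unique fixed point, when the rewriting may use any width and any continuous monotone activations but creates no new linear regions. These are the layers with weights $W=I-\Gamma(I-B)^{-1}(I-A)\Lambda$, where $\Gamma,\Lambda$ are positive diagonal and $\|A\|_1,\|B\|_1<1$. Twice the original width always suffices, the bounds obey a dimension-free tightness guarantee, and membership is decided by a linear program. The class strictly contains the earlier ones and includes non-monotone layers with arbitrarily strong feedback.

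## 1 INTRODUCTION

Implicit layers specify their output through an equation and leave open how that equation is solved. A prominent example is the deep equilibrium layer (Bai et al., 2019; Winston & Kolter, 2020), which maps $v\in\mathbb R^h$ to the solution of

$$z^\star=\sigma(Wz^\star+v),\tag{1.1}$$

where $\sigma$ is the ReLU. To certify a model containing such a layer, one must bound $z^\star$ as $v$ ranges over a box $[\underline v,\overline v]$.

Wei & Kolter (2022) do this by applying interval bound propagation (Mirman et al., 2018; Gowal et al., 2018) to (1.1) and solving for a fixed point. Their main theorem parameterizes a class of weights for which this fixed point exists and is unique. In its most general form, their condition says that $|W|$ has spectral radius below 1. Jafarpour et al. (2022) enlarge the class by handling the diagonal of $W$ separately. They propose state transformations, and an extension to monotone DEQs, as future work.

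This paper asks how far the guarantee can be extended by changing the equation. Damping, operator splitting, preconditioning and momentum all compute the same $z^\star$, but each leads to a different IBP equation. We show that a single family of equations succeeds whenever any of these does. It feeds back the positive and negative parts of a state $p$ through different matrices:

$$p=A(p)_++B(p)_-+Uv.\tag{1.2}$$

In the notation of Section 2, its IBP equation has the same form:

$$\begin{bmatrix}\overline p\\ \underline p\end{bmatrix}=\widehat A\begin{bmatrix}(\overline p)_+\\ (\underline p)_+\end{bmatrix}+\widehat B\begin{bmatrix}(\overline p)_-\\ (\underline p)_-\end{bmatrix}+\widehat U\begin{bmatrix}\overline v\\ \underline v\end{bmatrix}.\tag{1.3}$$

A short contraction argument gives conditions under which (1.3) is uniquely solvable. The main difficulty is the converse, which must exclude networks of unbounded width. We use duality to construct at most $2h$ points that satisfy the linear part of (1.1) for a common input. We then show that no admissible neuron can shrink its interval past the values it takes at these points.

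We make three contributions. 1) We give an exact parameterization of the layers for which some affine rewriting, defined in Section 3, has a unique IBP fixed point. 2) We bound the total width of the resulting intervals by a dimension-free multiple of the smallest possible total width. 3) We show that the new class cannot be reached by applying the earlier DEQ conditions to a rewritten layer. For random sign matrices it doubles the admissible weight scale, and this factor is optimal.

## 2 BACKGROUND

**Interval bound propagation.** For a vector or matrix $M$, write $(M)_+=\max\{M,0\}$, $(M)_-=\min\{M,0\}$ and $|M|=(M)_+-(M)_-$, all entrywise. IBP passes stacked upper and lower bounds through a linear map $M$ by multiplying them by

$$\widehat M=\begin{bmatrix}(M)_+&(M)_-\\ (M)_-&(M)_+\end{bmatrix}.$$

It passes them through a nondecreasing activation by applying the activation to both bounds. A *box* is a nonempty product of closed bounded intervals. We write $\rho(M)$ for the spectral radius and $\|M\|_1$ for the largest absolute column sum, so that $\|\widehat M\|_1=\|M\|_1$.

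**Equilibrium layers.** We call $W$ *well-posed* if (1.1) has exactly one solution $z^\star(v)$ for every $v$. This holds for monotone DEQs (MonDEQs), where $I-W$ is positive definite (PD, not necessarily symmetric) (Winston & Kolter, 2020). It also holds for Lipschitz-bounded equilibrium networks (LBENs), where $D(I-W)$ is PD for some positive diagonal $D$ (Revay et al., 2020). Define

$$\mathcal K=\{(z,w)\in\mathbb R^{2h}: z,w\ge0,\ z_iw_i=0\ \forall i\},\qquad v(z,w)=(I-W)z-w.\tag{2.1}$$

Since $Wz+v(z,w)=z-w$, a vector $z$ solves (1.1) for the input $v(z,w)$ exactly when $(z,w)\in\mathcal K$.

**Known guarantees.** Wei & Kolter (2022) study the equation

$$\begin{bmatrix}\overline z\\ \underline z\end{bmatrix}=\sigma\left(\widehat W\begin{bmatrix}\overline z\\ \underline z\end{bmatrix}+\begin{bmatrix}\overline v\\ \underline v\end{bmatrix}\right).\tag{2.2}$$

They prove unique solvability when $I-|W|$ is PD (their Theorem 3.1), and more generally when $D(I-|W|)$ is PD for a positive diagonal $D$ (their Theorem 3.3). Jafarpour et al. (2022) allow nondecreasing 1-Lipschitz activations. They obtain unique interval bounds from a modified equation whenever

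$$\exists\,\eta>0:\qquad W_{ii}\eta_i+\sum_{j\ne i}|W_{ij}|\eta_j<\eta_i\quad\forall i.\tag{2.3}$$

To compare these conditions, we use a standard fact about M-matrices (Berman & Plemmons, 1994, Chapter 6). If $Q$ has nonpositive off-diagonal entries, the following are equivalent: $Q\eta>0$ for some $\eta>0$; $Q^\top\eta'>0$ for some $\eta'>0$; and $DQ$ is PD for some positive diagonal $D$. For $Q=I-|W|$, each is equivalent to $\rho(|W|)<1$. Hence (2.3) is the weakest of the three conditions above.

## 3 CERTIFYING DEQS AFTER A CHANGE OF EQUATION

We first specify which changes of equation are allowed. Section 3.1 states the characterization, Section 3.2 proves it, and Section 3.3 compares it with earlier classes.

Fix a well-posed $W$. Consider an equation of any width $N$,

$$s=\phi(Gs+Hv+b),\qquad s\in\mathbb R^N,\tag{3.1}$$

where $\phi$ applies a continuous nondecreasing function $\phi_k:\mathbb R\to\mathbb R$ to coordinate $k$. We call (3.1) an **affine rewriting** of the layer if it has a solution $s^\star(v)$ for every $v$ such that:

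- (R1) $z^\star(v)$ is an affine function of $(s^\star(v),v)$;
- (R2) $s^\star(v)$ is an affine function of $(z^\star(v),v)$.

Identity activations are allowed, so a rewriting may perform arbitrary linear solves. Forward-backward, Peaceman–Rachford and Douglas–Rachford splitting are affine rewritings, because at equilibrium their variables are linear in $z$ and $w$. The same holds after adding fixed preconditioners or momentum, or unrolling several steps.

Condition (R2) says precisely that no new linear regions are created. In the coordinates $y=z-w$, the regions of the layer are the closed orthants. A function that is affine on each of them is determined by its values at $0$ and $\pm e_i$, and is therefore affine in $(z,w)$. Some restriction of this kind is needed for the question to have content. Every continuous piecewise linear map is computed by some explicit ReLU network (Arora et al., 2018), and IBP on an explicit network is always well defined.

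For boxes $S$ and $V$, one IBP step on (3.1) produces a box $F_V(S)$. Its $k$-th side is the range of $\phi_k((Gs+Hv+b)_k)$ over $S\times V$. We write $F_v$ when $V=\{v\}$. We say that **IBP is well-posed** for the rewriting if, for every box $V$, exactly one box $S_V$ satisfies $F_V(S_V)=S_V$.

### 3.1 FIXED POINTS OF THE PRECONDITIONED INTERVAL EQUATION

Our main result identifies all layers for which IBP can be made well-posed in this way.

**Theorem 3.1.** *A matrix $W\in\mathbb R^{h\times h}$ is well-posed and has an affine rewriting with well-posed IBP if and only if*

$$W=I-\Gamma(I-B)^{-1}(I-A)\Lambda,\qquad \kappa\triangleq\max\{\|A\|_1,\|B\|_1\}<1,\tag{3.2}$$

*for some $A,B\in\mathbb R^{h\times h}$ and positive diagonal $\Gamma,\Lambda$.*

*In that case the rewriting can be taken to be a ReLU network of width $2h$. With $U=(I-B)\Gamma^{-1}$, the right-hand sides of (1.2) and (1.3) are $\kappa$-contractions in $\ell_1$. Both equations therefore have unique solutions for all $v,\overline v,\underline v\in\mathbb R^h$, and the solution $p(v)$ of (1.2) satisfies $z^\star(v)=\Lambda^{-1}(p(v))_+$.*

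The "if" direction extends the guarantees of Section 2, which are contained in the case $B=0$. The "only if" direction shows that more neurons and other activations give no further extension. For rational $W$, a linear program decides whether (3.2) holds and finds the factors (Lemma 3.3).

A unique fixed point is useful only if it bounds the output well. The next proposition compares it with the best possible intervals.

**Proposition 3.2.** *Assume (3.2), let $\underline v\le\overline v$, and let $\overline p,\underline p$ solve (1.3). Let $[\underline p^{\,\mathrm{opt}},\overline p^{\,\mathrm{opt}}]$ be the smallest box containing $p(v)$ for all $v\in[\underline v,\overline v]$. This box is contained in $[\underline p,\overline p]$, and*

$$\|\overline p-\underline p\|_1\le\frac{1+\kappa}{1-\kappa}\,\|\overline p^{\,\mathrm{opt}}-\underline p^{\,\mathrm{opt}}\|_1.\tag{3.3}$$

*In particular, $\Lambda^{-1}(\underline p)_+\le z^\star(v)\le\Lambda^{-1}(\overline p)_+$ on the input box.*

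The proof is in Section A.

**Unconstrained parameters.** The map $M\mapsto M\,\mathrm{diag}(\mathbf 1+|M|^\top\mathbf 1)^{-1}$ is a bijection from $\mathbb R^{h\times h}$ onto $\{A:\|A\|_1<1\}$. Using it for $A$ and $B$, and exponentials for the diagonals of $\Gamma$ and $\Lambda$, removes all constraints from (3.2). Neither (1.2) nor (1.3) requires inverting $I-B$. A step of (1.3) uses twice as many matrix-vector products as a step of (2.2).

**Other activations.** The "if" direction and Proposition 3.2 have analogues when $\sigma$ is replaced by any nondecreasing 1-Lipschitz function $\psi$. With $y=Wz+v$, set

$$p_i=\Lambda_{ii}\psi(y_i)+\Gamma_{ii}^{-1}\big(y_i-\psi(y_i)\big).$$

This is an increasing bijection of $y_i$. The two summands are continuous nondecreasing functions of $p_i$ that add up to $p_i$. The contraction and tightness arguments use only these properties, so they apply with the two summands in place of $(p_i)_+$ and $(p_i)_-$.

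### 3.2 PROOF OF THEOREM 3.1

The converse has three ingredients, each proved in Section A. The first turns the failure of (3.2) into a finite witness.

Let $\mathcal C$ be the set of matrices $X$ with $X_{jj}>\sum_{i\ne j}|X_{ij}|$ for every $j$. Call a nonzero matrix $Z$ an *obstruction* for $W$ if, with $T=(W-I)Z$,

$$|Z_{ij}|\le Z_{ii}\quad\text{and}\quad|T_{ij}|\le T_{ii}\qquad\forall i,j.\tag{3.4}$$

**Lemma 3.3.** *$W$ has the form (3.2) if and only if some $X\in\mathcal C$ satisfies $X(I-W)\in\mathcal C$. This can be decided by a linear program with $O(h^2)$ variables and constraints. If there is no such $X$, then $W$ has an obstruction.*

The second ingredient describes the neurons that can occur in a rewriting. Each is either linear or depends on a single neuron of the original layer. For an affine function $f$, write $\tilde f=f-f(0)$.

**Claim 3.4.** *Let $f,q:\mathbb R^{2h}\to\mathbb R$ be affine, let $\varphi$ be nondecreasing, and suppose that $f=\varphi(q)$ on $\mathcal K$. Then one of the following holds.*

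*(I) $\tilde f=\lambda\tilde q$ for some $\lambda\ge0$, and $f=\varphi(q)$ at every $(z,w)\ge0$.*

*(II) For some index $i$, sign $\tau$, and numbers $\alpha,\beta>0$ and $\lambda,\lambda'\ge0$,*

$$\tilde q=\tau(\alpha z_i-\beta w_i),\qquad\tilde f=\tau(\lambda\alpha z_i-\lambda'\beta w_i).$$

*If $\varphi$ is 1-Lipschitz, one can take $\lambda,\lambda'\le1$.*

The third ingredient records what well-posedness implies.

**Lemma 3.5.** *Suppose that IBP is well-posed for a rewriting, and let $v\in V$. Then $s^\star(v)\in S_V$. Moreover, any box $S\subseteq S_V$ with $S\subseteq F_v(S)$ is a single point.*

*Proof of Theorem 3.1.* Assume (3.2). The map $(z,w)\mapsto p=\Lambda z-\Gamma^{-1}w$ is a bijection from $\mathcal K$ to $\mathbb R^h$, with $(p)_+=\Lambda z$ and $(p)_-=-\Gamma^{-1}w$. Multiplying $(I-W)z-w=v$ by the invertible matrix $U$ gives

$$(I-A)(p)_++(I-B)(p)_-=Uv,$$

which is (1.2). The solutions of (1.1) and (1.2) therefore correspond bijectively.

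The maps $(\cdot)_+$ and $(\cdot)_-$ are nondecreasing and sum to the identity, so

$$\|(p)_+-(p')_+\|_1+\|(p)_--(p')_-\|_1=\|p-p'\|_1.\tag{3.5}$$

Hence the right-hand side of (1.2) is a $\kappa$-contraction, and $W$ is well-posed. Since $\|\widehat A\|_1,\|\widehat B\|_1\le\kappa$, the same argument applies to (1.3). If $\underline v\le\overline v$, the right-hand side of (1.3) preserves the closed set $\{\underline p\le\overline p\}$, so its fixed point lies in this set.

Now let $s=((p)_+,(p)_-)$, where both halves have the pre-activation $[A\ \ B]s+Uv$. This is an affine rewriting of width $2h$. Its two halves receive the same pre-activation bounds, so its fixed boxes correspond bijectively to the solutions of (1.3) with $\underline p\le\overline p$. Thus IBP is well-posed. Negating the second half and its pre-activation gives a ReLU network, and only reflects the corresponding intervals.

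For the converse, let $W$ be well-posed, with an affine rewriting (3.1) whose IBP is well-posed. Suppose that (3.2) fails. Lemma 3.3 then gives $Z\ne0$ and $T=(W-I)Z$ satisfying (3.4).

**Step 1: points with a common input.** Let $a,a'\in\mathbb R^h$ be the diagonals of $Z$ and $T$, and define

$$\mathcal P=\{(a+\tau Ze_j,\ a'-\tau Te_j):1\le j\le h,\ \tau=\pm1\}.$$

Since $(I-W)Z+T=0$, the function $v(z,w)$ takes a single value $v_0$ on $\mathcal P$. By (3.4), every point of $\mathcal P$ satisfies

$$(z_i,w_i)\in[0,2a_i]\times[0,2a_i']\qquad\forall i.\tag{3.6}$$

The points with $j=i$ attain the corners $(2a_i,0)$ and $(0,2a_i')$ of this rectangle.

**Step 2: a box that does not shrink.** By (R2), there is an affine map $f:\mathbb R^{2h}\to\mathbb R^N$ with $f(z,w)=s^\star(v(z,w))$ on $\mathcal K$. Put $q(z,w)=Gf(z,w)+Hv(z,w)+b$, so that $f=\phi(q)$ on $\mathcal K$. Let $S$ be the smallest box containing $f(\mathcal P)$.

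We claim that each $f_k$ attains its minimum and maximum over $\mathcal P$ at points where $f_k=\phi_k(q_k)$. In case (I) of Claim 3.4, this equality holds on all of $\mathcal P$, whose points are nonnegative. In case (II), the extremes of $f_k$ on the rectangle (3.6) occur at the two corners found in Step 1. At these corners $z_iw_i=0$. Since $f_k$ and $q_k$ depend only on $(z_i,w_i)$, the equality holds there as well.

For every $x\in\mathcal P$ we have $q(x)=Gf(x)+Hv_0+b$ with $f(x)\in S$. So $\phi_k(q_k(x))$ lies in the $k$-th side of $F_{v_0}(S)$. By the previous paragraph, this side contains both endpoints of the $k$-th side of $S$. We conclude that $S\subseteq F_{v_0}(S)$.

**Step 3: the contradiction.** Every $(z,w)\in\mathcal P$ is the midpoint of $(2z,0)$ and $(0,2w)$, which both lie in $\mathcal K$. Choose a box $V$ containing $v_0$ and the inputs of these finitely many points of $\mathcal K$. By Lemma 3.5, $S_V$ contains their images under $f$. By convexity it contains $f(\mathcal P)$, and hence $S$. The second part of Lemma 3.5 now shows that $f$ is constant on $\mathcal P$.

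By (R1), $z$ is an affine function of $(f(z,w),v(z,w))$ on $\mathcal K$. This identity extends to $\mathbb R^{2h}$, because $\mathcal K$ contains the origin and a basis. So $z$ is constant on $\mathcal P$. This forces $Z=0$, a contradiction. $\square$

The proof also shows that an obstruction and (3.2) cannot coexist. Since $Z$ can be scaled down, an obstruction makes IBP fail on input boxes of arbitrarily small diameter.

### 3.3 EXPRESSIVITY OF THE PARAMETERIZATION

We first check that (3.2) contains the earlier classes. We then give new layers that it covers, and locate its boundary in two families.

**Earlier classes.** Suppose that (2.3) holds. Apply the M-matrix fact of Section 2 to the matrix with diagonal entries $1-W_{ii}$ and off-diagonal entries $-|W_{ij}|$. It gives a positive diagonal $X$ with $X(I-W)\in\mathcal C$, which is (3.2) with $B=0$.

Going beyond these classes requires a change of equation, because (2.2) itself is not well-posed when $\rho(|W|)\ge1$. Indeed, for well-posed $W$, take a Perron vector $r\ge0$ of $|W|$ and put $v=(I-W)r$. Then $S=[0,2r]$ satisfies $F_v(S)=[0,r+|W|r]\supseteq S$. Its corners $0$ and $2r$ are $z^\star(0)$ and $z^\star(2v)$, so Lemma 3.5 rules out well-posed IBP.

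**Arbitrarily strong feedback.** The class (3.2) reaches layers for which even the monotone operator conditions fail.

**Example 3.6.** *Let $h\ge3$, and let $R$ be the signed cyclic shift with $Re_i=e_{i+1}$ for $i<h$ and $Re_h=-e_1$. For $W=tR$ with $t\ge0$, condition (2.3) requires $t<1$. For every $t>1$, however, (3.2) holds with*

$$\Gamma=I,\quad\Lambda=tI,\quad A=\big(1-(t-1)t^{-h}\big)R,\quad B=(t-1)\sum_{k=1}^{h-1}(tR)^{-k}.$$

Here $\|A\|_1<1$ and $\|B\|_1\le1-t^{1-h}$. Telescoping and using $R^h=-I$ gives $(I-B)(I-tR)=t(I-A)$, as required.

For $t\ge2$, the eigenvalue $te^{\mathrm i\pi/h}$ of $W$ has real part at least 1. By Lyapunov's theorem, the layer is then neither a MonDEQ nor an LBEN. It also lies outside the classical special case $B=-A$ discussed in Section 4, because that case contains only LBENs (Section A).

For feedback of rank one, interval certification imposes no restriction beyond well-posedness.

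**Proposition 3.7.** *Every well-posed $W$ of rank one has the form (3.2).*

For example, global inhibition $W=-t\mathbf 1\mathbf 1^\top$ is covered for all $t>0$, while (2.3) requires $(h-2)t<1$.

**Dense weights.** For unstructured weights we can find the threshold exactly. We can also show that the earlier DEQ conditions do not reach it, even after rewriting.

**Proposition 3.8.** *Fix $g>0$ and let $W=(g/h)\Sigma$, where $\Sigma$ has independent uniform $\pm1$ entries. With probability tending to 1 as $h\to\infty$, the following hold.*

1. *If $g<2$, then $W$ has the form (3.2) with $\Gamma=\Lambda=I$ and $\kappa=g/2+o(1)$.*
2. *If $g>2$, then no affine rewriting has well-posed IBP.*
3. *If $g>1$, then no affine rewriting with 1-Lipschitz activations has a weight matrix $G$ satisfying (2.3).*

The gain is already visible when $g<1$. Consider an input cube of side $2\epsilon$ for which the lower bounds in (2.2) are positive. The intervals from (2.2) then have width $2\epsilon/(1-g)$, which diverges as $g\to1$. By (A.1) below, our intervals have mean width at most $2\epsilon\big(\frac{2+g}{2-g}+o(1)\big)$ on every cube of that side.

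**A MonDEQ outside the class.** Finally, no choice of affine rewritings extends the guarantee to all MonDEQs.

**Example 3.9.** *Let $W=tJ$ with $t\ge0$ and*

$$J=\begin{bmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{bmatrix},\qquad J^\top=-J,\quad J^2=-3I.$$

*This is a MonDEQ for every $t$, and it satisfies (2.3) exactly when $t<1/3$. It has an affine rewriting with well-posed IBP exactly when $t<1$.*

For $t<1$, both $X=I+\frac t3J$ and $X(I-W)=(1+t^2)I-\frac{2t}3J$ lie in $\mathcal C$. For $t\ge1$, the matrix $Z=I-J$ is an obstruction, with $T=(3t-1)I+(t+1)J$.

## 4 ADDITIONAL RELATED WORKS

**Complementarity and interval analysis.** By (2.1), a ReLU DEQ is a linear complementarity problem. Condition (2.3) says that $I-W$ is an H-matrix with positive diagonal, and Alefeld & Schäfer (2003) prove convergence of interval iterations for that class.

The matrices in (3.2) have appeared in another role. The transposes of the matrices $I-W$ are the *hidden positive row diagonally dominant* matrices. These were studied as a subclass of P-matrices, recognizable by linear programming (Tsatsomeros, 2002; Morris & Namiki, 2007). Lemma 3.3 is a version of that linear programming test and its dual. Mezzadri & Galligani (2019) analyze pointwise iterations like (1.2) for column-dominant pairs of matrices. What we add is the interval guarantee for this class, and the proof that the class is exactly the limit of IBP over affine rewritings.

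When $B=-A$, equation (1.2) becomes the absolute value equation $p=A|p|+Uv$. Enclosures for such equations are known under spectral conditions of the type $\rho(|A|)<1$ (Hladík, 2018). The preconditioner in part 1 of Proposition 3.8 is a first-order version of this reformulation. Preconditioning, and overestimation factors like (3.3), are classical for linear interval systems (Neumaier, 1990).

**Certifying implicit models.** The condition $\rho(|W|)<1$ was used for well-posedness by El Ghaoui et al. (2021). Müller et al. (2023) propagate abstract domains through splitting solvers for MonDEQs, and report that boxes lose too much precision. Their work is the closest precedent for treating the solver as a choice in certification. Lipschitz and semidefinite methods (Pabbaraju et al., 2021; Chen et al., 2021) apply to general MonDEQs. These methods, like zonotopes, keep more information than intervals do, and our converse does not restrict them. The use of both $(p)_+$ and $(p)_-$ as features is the concatenated ReLU of Shang et al. (2016).

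## 5 CONCLUSION

We characterized the ReLU equilibrium layers for which an affine rewriting makes IBP well-posed. They have an unconstrained parameterization, are certified by a network of twice the width, and strictly include the classes of Wei & Kolter (2022) and Jafarpour et al. (2022). Every other well-posed layer has a finite obstruction that defeats all affine rewritings. Our results are theoretical, and we have not tested whether the larger class improves certified accuracy after training. It also remains open to find the corresponding characterization for linear relaxations of the ReLU.

## A DEFERRED PROOFS FROM SECTION 3

We begin with the three ingredients of Theorem 3.1.

*Proof of Lemma 3.3.* Under (3.2), both $X=(I-B)\Gamma^{-1}$ and $X(I-W)=(I-A)\Lambda$ lie in $\mathcal C$. Conversely, suppose that $X$ and $Y=X(I-W)$ lie in $\mathcal C$. Let $\Gamma^{-1}$ and $\Lambda$ be their respective diagonal parts. Then $B=I-X\Gamma$ and $A=I-Y\Lambda^{-1}$ satisfy (3.2).

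By homogeneity, the strict inequalities defining $\mathcal C$ may be required to hold with margin 1. Introducing a variable for each absolute value then gives the linear program.

Suppose there is no such $X$. Then the subspace $\{(X,X(I-W)):X\in\mathbb R^{h\times h}\}$ misses the nonempty open convex cone $\mathcal C\times\mathcal C$. By separation, some nonzero functional

$$(X,Y)\mapsto\operatorname{tr}(XT)+\operatorname{tr}(YZ)$$

vanishes on the subspace and is nonnegative on the closure of the cone. Vanishing gives $T=(W-I)Z$, so $Z\ne0$. The closure of $\mathcal C$ contains $0$ and $(e_i\pm e_j)e_i^\top$ for all $i,j$. Substituting these matrices gives $T_{ii}\pm T_{ij}\ge0$ and $Z_{ii}\pm Z_{ij}\ge0$, which is (3.4). $\square$

*Proof of Claim 3.4.* After translating $f$, $q$ and the graph of $\varphi$, we may assume that $f(0)=q(0)=\varphi(0)=0$. Let $e$ be one of the $2h$ coordinate vectors. Its ray lies in $\mathcal K$, so $\varphi(tq(e))=tf(e)$ for all $t\ge0$. This has the following consequences.

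- If $q(e)=0$, then $f(e)=0$.
- If $q(e)>0$, then $\varphi$ is linear on $[0,\infty)$ with some slope $\lambda_+\ge0$, and $f(e)=\lambda_+q(e)$.
- If $q(e)<0$, then $\varphi$ is linear on $(-\infty,0]$ with some slope $\lambda_-\ge0$, and $f(e)=\lambda_-q(e)$.

These slopes are at most 1 if $\varphi$ is 1-Lipschitz. There are three cases.

**Case 1:** the coefficients of $q$ do not take both signs. Then (I) holds with the relevant slope, or with $\lambda=0$ if $q=0$.

**Case 2:** $q(e)>0>q(e')$ for coordinate vectors $e,e'$ belonging to different indices $i$. The point $|q(e')|e+q(e)e'$ lies in $\mathcal K$, and $q$ vanishes there. Hence so does $f$, which gives $\lambda_+=\lambda_-$. Thus $\varphi$ is linear and (I) holds.

**Case 3:** neither case applies. Then, for some $i$, the coefficients of $z_i$ and $w_i$ have opposite signs. Any further nonzero coefficient would be opposite in sign to one of them, which is Case 2. So there is none, and (II) holds. $\square$

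*Proof of Lemma 3.5.* The map $F_V(S)$ is monotone under inclusion in both $V$ and $S$, and is continuous in the endpoints of $S$. Since $F_v(S_V)\subseteq F_V(S_V)=S_V$, the boxes $F_v^n(S_V)$ decrease to a nonempty fixed box of $F_v$. The singleton $\{s^\star(v)\}$ is also a fixed box of $F_v$, so by uniqueness it is this limit. In particular $s^\star(v)\in S_V$.

For the second assertion, $S\subseteq F_v^n(S)\subseteq F_v^n(S_V)$ for every $n$. Hence $S=\{s^\star(v)\}$. $\square$

We next prove that the bounds are valid and nearly tight.

*Proof of Proposition 3.2.* Apply Lemma 3.5 to the rewriting $s=((p)_+,(p)_-)$. It gives $(\underline p)_\pm\le(p(v))_\pm\le(\overline p)_\pm$ on the input box. Adding these inequalities proves the containment.

Let $d=|U|(\overline v-\underline v)$. Subtracting the two block rows of (1.3) gives

$$\overline p-\underline p=|A|\big((\overline p)_+-(\underline p)_+\big)+|B|\big((\overline p)_--(\underline p)_-\big)+d.$$

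By (3.5),

$$\|\overline p-\underline p\|_1\le\frac{\|d\|_1}{1-\kappa}.\tag{A.1}$$

On the other hand, $d_i$ is exactly the length of the range of $(Uv)_i$ over the input box. Put $\delta^\pm=(\overline p^{\,\mathrm{opt}})_\pm-(\underline p^{\,\mathrm{opt}})_\pm\ge0$. The identity $Uv=p(v)-A(p(v))_+-B(p(v))_-$ gives

$$d\le\delta^++\delta^-+|A|\delta^++|B|\delta^-.$$

Hence $\|d\|_1\le(1+\kappa)\|\overline p^{\,\mathrm{opt}}-\underline p^{\,\mathrm{opt}}\|_1$. Together with (A.1), this proves (3.3). $\square$

The remaining proofs concern Section 3.3.

*Proof that the case $B=-A$ contains only LBENs.* Since $\rho(|A|)<1$, there are $\eta,\eta'>0$ with $|A|\eta<\eta$ and $|A|^\top\eta'<\eta'$. Let $D=\mathrm{diag}(\sqrt{\eta_i'/\eta_i})$ and $A'=DAD^{-1}$. The Schur test gives $\|A'\|_2<1$.

The matrix $P=(I-A')(I+A')^{-1}$ is PD, because $x^\top Px=\|u\|_2^2-\|A'u\|_2^2$ for $x=(I+A')u$. By (3.2), $I-W=\Gamma D^{-1}PD\Lambda$. Therefore $D^2\Lambda\Gamma^{-1}(I-W)=(D\Lambda)P(D\Lambda)$ is PD. $\square$

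*Proof of Proposition 3.7.* By Lemma 3.3, it suffices to rule out an obstruction $Z$. If one exists, then $Z+T=WZ=u\xi^\top$ for some vectors $u,\xi$. Choose $j$ maximizing $|\xi_j|$. For every $i$,

$$Z_{ii}+T_{ii}=u_i\xi_i\le|u_i\xi_j|=|Z_{ij}+T_{ij}|\le|Z_{ij}|+|T_{ij}|\le Z_{ii}+T_{ii}.$$

Equality holds throughout, so $|Z_{ij}|=Z_{ii}$ and $Z_{ij}T_{ij}\ge0$. Since $Z\neq0$, some $Z_{ii}$ is positive. Thus $z=Ze_j$ is nonzero, and $w=(I-W)z=-Te_j$ satisfies $z_iw_i\le0$ for all $i$.

It follows that $((z)_+,(w)_+)$ and $(-(z)_-,-(w)_-)$ both lie in $\mathcal K$. They have the same input and different first components, which contradicts well-posedness. $\square$

*Proof of Proposition 3.8.* Up to at most two terms, each entry of $\Sigma^2$ is a sum of independent uniform signs. So is each off-diagonal entry of $\Sigma\Sigma^\top$. By Hoeffding's inequality and a union bound, all these entries are $O(\sqrt{h\log h})$ with probability tending to 1. We work on this event. All $o(1)$ terms below are uniform in the indices.

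**Part 1.** We have $\|W\|_1=g$ and $\|W^2\|_1=o(1)$. Take $B=-W/2$ and $A=(W+W^2)/2$. Then $(I-B)(I-W)=I-A$ and $\kappa=g/2+o(1)$.

**Part 2.** Let $z^j(\zeta)$ be the $j$-th row of $\Sigma$, viewed as a column, with its $j$-th entry replaced by $\zeta$. For bounded $\zeta$,

$$Wz^j(\zeta)=ge_j+o(1)\quad\text{entrywise}.\tag{A.2}$$

Let $Z$ have columns $z^j(1)$. Its entries are $\pm1$ and its diagonal entries are 1. By (A.2), $T=WZ-Z$ has diagonal entries $g-1+o(1)$ and off-diagonal entries of magnitude $1+o(1)$. For $g>2$ and large $h$, the matrix $Z$ is therefore an obstruction.

**Part 3.** For each $j$, let $\zeta_j$ solve $(Wz^j(\zeta))_j=\zeta$. This equation reads $g(h-1)/h+W_{jj}\zeta=\zeta$, so $\zeta_j=g+o(1)$. Let $\mathcal Q$ consist of the $2h$ pairs $(z,(I-W)z)$ with $z=z^j(\zeta_j)$ or $z=z^j(0)$.

Fix $i$. By (A.2), the two pairs with $j=i$ have $(z_i,w_i)=(g+o(1),0)$ and $(z_i,w_i)=(0,-g+o(1))$. All other pairs have $(z_i,w_i)=\pm(1,1)+o(1)$.

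Take any affine rewriting with 1-Lipschitz activations, and define $f,q$ as in the proof of Theorem 3.1. Since $v(z,w)=0$ on $\mathcal Q$, we have $\tilde q=G\tilde f$ there. Put $r_k=\max_{\mathcal Q}|\tilde f_k|$. By (R1), $z$ is a linear function of $\tilde f$ on $\mathcal Q$, so $r\ne0$.

We claim that $r_k$ is attained at a point where $\tilde f_k=\theta\tilde q_k$ for some $\theta\in[0,1]$. In case (I) of Claim 3.4, this holds at every point. In case (II), put $c=\max\{\lambda\alpha,\lambda'\beta\}$. On the pairs with $j\ne i$, the coordinates $z_i$ and $w_i$ have the same sign, so $|\tilde f_k|\le(1+o(1))c$. One of the pairs with $j=i$ gives $|\tilde f_k|=(g+o(1))c$. Since $g>1$, the maximum is attained at a pair with $j=i$, and there $\theta$ is $\lambda$ or $\lambda'$.

Given any $\eta>0$, choose $k$ maximizing $r_k/\eta_k$, so that $r_k>0$. At the point just found, $\tilde q_k$ has the sign of $\tilde f_k$ and magnitude at least $r_k$. Therefore

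$$r_k\le G_{kk}r_k+\sum_{l\ne k}|G_{kl}|r_l\le\frac{r_k}{\eta_k}\Big(G_{kk}\eta_k+\sum_{l\ne k}|G_{kl}|\eta_l\Big).$$

So row $k$ of $G$ violates (2.3) for this $\eta$. Since $\eta$ was arbitrary, $G$ does not satisfy (2.3). $\square$
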